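# A short proof of the characterization of the solution set for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of a theorem of Wang and Gao on the nonemptiness and compactness of the solution set of a vector equilibrium problem. The feasible set is closed, convex and finite-dimensional, and the bifunction is continuous, zero on the diagonal and cone-convex in its second variable. The proof has two steps. First, one application of Brouwer's theorem shows that coercivity makes the solution sets of the vector problem and of all its linear scalarizations nonempty and compact. Second, one convexity inequality yields coercivity in two situations: when the bifunction is $C$-pseudomonotone and $R_1=\{0\}$, and when every scalarized problem is pseudomonotone with a nonempty compact solution set. As an application, if all scalarizations are pseudomonotone, coercivity is equivalent to the nonemptiness and compactness of the vector solution set.

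Keywords: Vector equilibrium problem, linear scalarization, coercivity condition, asymptotic cone.
2010 MSC: 90C29, 90C33.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a finite-dimensional normed space $X$. Let $C\ne Y$ be a closed convex cone with nonempty interior in a real normed space $Y$, and write $a\le_C b$ for $b-a\in C$. Given $h:K\times K\to Y$, the vector equilibrium problem asks for $\bar x\in K$ with

$$
\text{(VEP)}\qquad h(\bar x,y)\notin-\operatorname{int}C,\quad\forall y\in K.
$$

Its solution set is denoted by $\bar X$.

When $K$ is unbounded, a basic question is whether $\bar X$ is nonempty and compact. For pseudomonotone variational inequalities, Crouzeix [7] answered it with asymptotic cones, and Daniilidis and Hadjisavvas [8] with coercivity conditions. Flores-Bazán [11] and Bianchi and Pini [3] obtained corresponding results for scalar equilibrium problems. In the vector case, existence under coercivity was studied in [2] and recession methods in [1, 18], while Huang, Fang and Yang [14] treated vector variational inequalities by linear scalarization. Wang and Gao [16, Theorem 3.17] brought these three approaches together for (VEP). Their proof relies on a generalized KKM theorem, the scalar characterization in [11], a boundedness criterion for horizon limits of sets, and two separate asymptotic arguments.

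In this paper, we prove their theorem in full (Theorem 3.6) by a shorter route. The simplification is to pass every substantial implication through the coercivity condition. Instead of deducing the boundedness of $\bar X$ from the scalarized problems, we deduce coercivity from them, which is a stronger conclusion. The two asymptotic arguments then become two readings of the single inequality (3.3). No KKM theorem, scalar characterization or set convergence is needed. We quote only the theorems of Brouwer, Hahn–Banach and Banach–Alaoglu.

The individual devices are classical. The fixed point construction is that of Browder [6] and Fan [9], and the passage from a ball to the whole feasible set goes back to [12] (see also [5]). Lemma 3.3 is Minty's argument [15] in the form of [4]. Normalizing an unbounded sequence is the method of [7, 11], and it is combined with limits of scalarizing functionals in [16]. The scalar case of Theorem 3.5(b) belongs to [3].

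Section 2 fixes the notation. Section 3 contains the complete proof. Section 4, which is not needed for that proof, removes a solvability hypothesis when all scalarizations are pseudomonotone.

## 2. Notations and preliminaries

Fix $e\in\operatorname{int}C$ and put

$$
C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.
$$

For $\lambda\in C^{*0}$, write $\lambda h=\lambda\circ h$. The scalarized problem $(\mathrm{EP}_\lambda)$ has the solution set

$$
\bar X_\lambda=\{x\in K:\lambda h(x,y)\ge0,\ \forall y\in K\}.
$$

A nonzero functional that is nonnegative on $C$ is positive on $\operatorname{int}C$. Hence $\bar X_\lambda\subseteq\bar X$.

**Definition 2.1.**

- (i) A mapping $g:K\to Y$ is *$C$-convex* if $g((1-s)x+sy)\le_C(1-s)g(x)+sg(y)$ for all $x,y\in K$ and $s\in[0,1]$.
- (ii) A function $f:K\times K\to\mathbb R$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.
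- (iii) The mapping $h$ is *$C$-pseudomonotone* if $h(x,y)\notin-\operatorname{int}C$ implies $h(y,x)\notin\operatorname{int}C$.

Let $K_r=\{x\in K:\|x\|\le r\}$. The coercivity condition is

$$
\text{(C)}\qquad\exists r>0:\ \forall x\in K\setminus K_r,\ \exists y\in K_r\text{ with }h(x,y)\in-\operatorname{int}C.
$$

The asymptotic cone of $K$ is $K^\infty=\{d\in X:u+td\in K,\ \forall u\in K,\ t>0\}$, and

$$
R_1=\{d\in K^\infty:h(y,y+td)\notin\operatorname{int}C,\ \forall y\in K,\ t>0\}.
$$

We use the following three textbook results.

- *Brouwer.* A continuous self-map of a nonempty compact convex subset of $X$ has a fixed point.
- *Hahn–Banach.* If $A\subset Y$ is nonempty, open and convex and $0\notin A$, then some $\lambda\in Y^*$ is positive on $A$.
- *Banach–Alaoglu.* Closed balls of $Y^*$ are weak\* compact.

Choose $\delta>0$ such that $C$ contains the closed ball of radius $\delta$ about $e$. Then $\|\lambda\|\le1/\delta$ for all $\lambda\in C^{*0}$. Being weak\* closed, the convex set $C^{*0}$ is therefore weak\* compact.

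## 3. Characterizations of nonemptiness and compactness for (VEP)

### 3.1. The linearly scalarized problems

The following assumption is in force for the rest of the paper. It is that of [16], except that separate continuity is enough here.

**Assumption 3.1.** The set $K$ is nonempty, closed and convex. For each $x\in K$, $h(x,x)=0$ and $h(x,\cdot)$ is $C$-convex. The mapping $h$ is continuous in each variable.

In particular, $\lambda h(x,\cdot)$ is convex for every $\lambda\in C^{*0}$. This gives

$$
x\in K,\quad\|x\|<R,\quad\lambda h(x,\cdot)\ge0\text{ on }K_R\quad\Longrightarrow\quad x\in\bar X_\lambda,\tag{3.1}
$$

because $0\le\lambda h(x,x+s(y-x))\le s\,\lambda h(x,y)$ for $y\in K$ and small $s>0$. We also need two standard lemmas.

**Lemma 3.2.** *Let $x\in K$, and let $D\subseteq K$ be nonempty and convex. If $h(x,y)\notin-\operatorname{int}C$ for all $y\in D$, then $\lambda h(x,\cdot)\ge0$ on $D$ for some $\lambda\in C^{*0}$.*

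*Proof.* The open set $h(x,D)+\operatorname{int}C$ omits $0$, and it is convex because $h(x,\cdot)$ is $C$-convex. So there is $\lambda\in Y^*$ with $\lambda h(x,y)+\tau\lambda(c)>0$ for all $y\in D$, $c\in\operatorname{int}C$ and $\tau>0$. Letting $\tau\to0$ gives $\lambda h(x,y)\ge0$. Letting $\tau\to\infty$ gives $\lambda\ge0$ on $\operatorname{int}C$, hence on its closure $C$. Since $\lambda\ne0$, we have $\lambda(e)>0$, and we divide by this number. $\square$

Taking $D=\{x\}$ shows that $C^{*0}\ne\emptyset$. Taking $D=\{y\}$ shows that $h$ is $C$-pseudomonotone whenever every $\lambda h$ is pseudomonotone.

**Lemma 3.3.** *If $\lambda\in C^{*0}$ and $f=\lambda h$ is pseudomonotone, then $\bar X_\lambda=\{x\in K:f(y,x)\le0,\ \forall y\in K\}$.*

*Proof.* Pseudomonotonicity gives the inclusion $\subseteq$. Let $x$ belong to the right-hand side, let $z\in K$, and put $y=(1-s)x+sz$ with $0<s<1$. Then

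$$
0=f(y,y)\le(1-s)f(y,x)+sf(y,z)\le sf(y,z).
$$

Dividing by $s$ and letting $s\to0$ yields $f(x,z)\ge0$. $\square$

### 3.2. Consequences of the coercivity condition

No monotonicity is needed in this subsection.

**Theorem 3.4.** *Under Assumption 3.1 and condition (C), the set $\bar X$ and all the sets $\bar X_\lambda$, $\lambda\in C^{*0}$, are nonempty and compact.*

*Proof.* These sets are closed by continuity, and $\bar X_\lambda\subseteq\bar X\subseteq K_r$ by (C). It remains to show that each $\bar X_\lambda$ is nonempty.

Suppose that $\bar X_\lambda=\emptyset$, and put $f=\lambda h$ and $D=K_{r+1}$. The set $D$ is compact and convex, and (C) forces it to be nonempty. For each $x\in D$ there is $y\in D$ with $f(x,y)<0$: use (C) if $\|x\|>r$, and (3.1) if $\|x\|\le r$. By compactness, there are $y_1,\dots,y_m\in D$ such that the continuous functions $w_i(x)=\max\{0,-f(x,y_i)\}$ have no common zero in $D$. The map

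$$
x\longmapsto\frac{\sum_i w_i(x)y_i}{\sum_i w_i(x)}
$$

is continuous from $D$ to $D$. At a fixed point $x$, convexity gives the contradiction

$$
0=f(x,x)\le\frac{\sum_i w_i(x)f(x,y_i)}{\sum_i w_i(x)}=-\frac{\sum_i w_i(x)^2}{\sum_i w_i(x)}<0.\qquad\square
$$

### 3.3. Coercivity from the asymptotic cone and from the scalarized problems

We now obtain (C) from two different hypotheses by one argument.

**Theorem 3.5.** *Under Assumption 3.1, condition (C) holds in each of the following cases:*

- *(a) $h$ is $C$-pseudomonotone and $R_1=\{0\}$;*
- *(b) for every $\lambda\in C^{*0}$, $\lambda h$ is pseudomonotone and $\bar X_\lambda$ is nonempty and bounded.*

*Proof.* Suppose that (C) fails. Then there are radii $r_n\to\infty$ with $K_{r_n}\ne\emptyset$ and points $x_n\in K$ such that

$$
\|x_n\|>r_n,\qquad h(x_n,y)\notin-\operatorname{int}C,\quad\forall y\in K_{r_n}.\tag{3.2}
$$

Passing to a subsequence, we have $x_n/\|x_n\|\to d\ne0$.

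Let $u,y\in K$ and $t>0$. For large $n$, we have $y\in K_{r_n}$ and $s_n:=t/\|x_n\|<1$. The points $u_n=(1-s_n)u+s_nx_n\in K$ tend to $u+td$, so $u+td\in K$. Thus $d\in K^\infty$. By $C$-convexity,

$$
v_n:=h(y,u_n)-(1-s_n)h(y,u)\ \le_C\ s_nh(y,x_n),\tag{3.3}
$$

and by continuity $v_n\to v:=h(y,u+td)-h(y,u)$.

(a) Take $u=y$, so that $v=h(y,y+td)$. If $v\in\operatorname{int}C$, then (3.3) gives $h(y,x_n)\in\operatorname{int}C$ for large $n$, which (3.2) and $C$-pseudomonotonicity exclude. As $y$ and $t$ are arbitrary, $0\ne d\in R_1$, a contradiction.

(b) By (3.2) and Lemma 3.2, there are $\lambda_n\in C^{*0}$ with $\lambda_nh(x_n,\cdot)\ge0$ on $K_{r_n}$. Let $\lambda\in C^{*0}$ be a weak\* cluster point of $(\lambda_n)$. It does not depend on $u$, $y$ or $t$. For large $n$, pseudomonotonicity gives $\lambda_nh(y,x_n)\le0$, so $\lambda_n(v_n)\le0$ by (3.3). Hence $\lambda_n(v)\le\|v-v_n\|/\delta\to0$, and therefore $\lambda(v)\le0$. That is,

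$$
\lambda h(y,u+td)\le\lambda h(y,u),\quad\forall u,y\in K,\ t>0.
$$

Choose $u\in\bar X_\lambda$. By Lemma 3.3, this inequality puts the whole ray $\{u+td:t>0\}$ in $\bar X_\lambda$, contradicting boundedness. $\square$

Theorems 3.4 and 3.5 give the main result, which contains [16, Theorem 3.17].

**Theorem 3.6.** *Let Assumption 3.1 hold, and consider the statements:*

- *(i) $R_1=\{0\}$;*
- *(ii) condition (C) holds;*
- *(iii) $\bar X_\lambda$ is nonempty and compact for every $\lambda\in C^{*0}$;*
- *(iv) $\bar X$ is nonempty and compact.*

*Then the following assertions hold.*

1. *(ii) implies (iii) and (iv).*
2. *If $h$ is $C$-pseudomonotone, then (i) $\Rightarrow$ (ii).*
3. *If $\lambda h$ is pseudomonotone for every $\lambda\in C^{*0}$, then (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) $\Rightarrow$ (iv).*
4. *If $\bar X_\lambda\ne\emptyset$ for every $\lambda\in C^{*0}$, then (iv) $\Rightarrow$ (iii).*

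*Proof.* Assertion 1 is Theorem 3.4, and assertion 2 is Theorem 3.5(a). In assertion 3, $h$ is $C$-pseudomonotone by the observation after Lemma 3.2, and (iii) $\Rightarrow$ (ii) is Theorem 3.5(b). Assertions 1 and 2 supply the remaining implications. Assertion 4 holds because $\bar X_\lambda$ is a closed subset of $\bar X$. $\square$

*Remark 3.7.* The implication (iii) $\Rightarrow$ (ii) is not stated in [16]. The two equivalences announced in the abstract of [16] (Corollaries 3.10 and 3.15 there) follow from assertions 3 and 1, since under their hypotheses (iii) and (iv) are both true. In [16, Theorem 3.17] the quantifier on $\lambda$ in (iii) is implicit. It must be "for every $\lambda$", as it is in the proofs there. Indeed, for $K=\mathbb R_+$, $C=\mathbb R^2_+$, $e=(1,1)$ and $h(x,y)=(0,y-x)$, one has $\bar X_{(0,1)}=\{0\}$ but $\bar X=K$.

*Remark 3.8.* The use of a fixed point theorem is natural, because [16, Theorem 3.17] itself implies Brouwer's theorem. Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $g:K\to K$ be continuous. Take $C=\mathbb R_+^2$, $e=(1,1)$ and $h(x,y)=(0,\langle x-g(x),y-x\rangle)$. Then $h$ is $C$-pseudomonotone and $R_1=\{0\}$. Testing with $y=g(x)$ shows that every $x\in\bar X_{(0,1)}$ is a fixed point of $g$.

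## 4. An application

When all scalarizations are pseudomonotone, the hypothesis of assertion 4 can be dropped. For monotone vector variational inequalities, the solvability of all scalarized problems under (iv) was proved by Hieu [13, Theorem 4.2], following Yen and Yao [17]; see also [10]. We borrow their idea of using the connectedness of the set of weights.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\lambda h$ be pseudomonotone for every $\lambda\in C^{*0}$. Then statements (ii), (iii) and (iv) of Theorem 3.6 are equivalent.*

*Proof.* By Theorem 3.6, it suffices to show that (iv) implies $\bar X_\lambda\ne\emptyset$ for each $\lambda\in C^{*0}$. Choose $r>0$ with $\bar X\subseteq K_r$, and put $D=K_{r+1}$ and $\Sigma=\{x\in K:\|x\|=r+1\}$. Lemma 3.2, applied on $K$ to a point of $\bar X$, gives $\mu\in C^{*0}$ with $\bar X_\mu\ne\emptyset$. For $s\in[0,1]$, let

$$
\lambda_s=(1-s)\mu+s\lambda,\qquad S_s=\{x\in D:\lambda_sh(x,y)\ge0,\ \forall y\in D\}.
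$$

Apply Theorem 3.4 and Lemma 3.3 with $D$ in place of $K$, noting that (C) holds vacuously on $D$. They show that $S_s$ is nonempty and convex. By (3.1),

$$
S_s\setminus\Sigma\subseteq\bar X_{\lambda_s}\subseteq K_r.
$$

Being connected, $S_s$ therefore lies either in $K_r$ or in $\Sigma$. So the sets

$$
I=\{s:S_s\cap K_r\ne\emptyset\},\qquad J=\{s:S_s\cap\Sigma\ne\emptyset\}
$$

partition $[0,1]$. Both are closed, because $\{(s,x):s\in[0,1],\ x\in S_s\}$ is compact. Since $\emptyset\ne\bar X_\mu\subseteq S_0\cap K_r$, we have $0\in I$, and hence $1\in I$. Thus $\emptyset\ne S_1\cap K_r\subseteq\bar X_\lambda$. $\square$

*Remark 4.2.* Example 3.12 of [16] appears to conflict with Theorem 4.1. There $K=\mathbb R_+$, $C=\mathbb R_+^2$ and $h(x,y)=(x^2(y-x),\,y-x)$, and it is asserted that (iv) holds while (ii) and (iii) fail. However, $h(x,0)=(-x^3,-x)\in-\operatorname{int}C$ for every $x>0$. So (C) does hold, and $\bar X_\lambda=\{0\}$ for every $\lambda\in C^{*0}$.
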